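\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\begin{document}

\title{Optimal outer iteration complexity of Proximal augmented Lagrangian with polynomial multipliers for nonconvex equality constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many unconstrained subproblems an augmented Lagrangian method with penalty parameter $\rho=\Theta(\epsilon^{-\eta})$, $\eta\in[0,1)$, must solve to find an $\epsilon$ first-order or second-order point of a nonconvex problem with nonlinear equality constraints. Xie and Wright proved the bound $\sO(\epsilon^{-(2-\eta)})$ for first-order points; their second-order bound requires $\eta\ge1$. We replace the multiplier vector by a polynomial of degree $p-1$ and use a proximal term of degree $2p$. If the $p$th derivatives are Lipschitz continuous, a point of order $j\in\{1,2\}$, $j\le p$, is then found in $\sO(\epsilon^{-(2p-j\eta)/(2p-j)})$ outer iterations. With Lipschitz Hessians and a constant penalty, the bounds are $\sO(\epsilon^{-4/3})$ for first order and $\sO(\epsilon^{-2})$ for second order. For all $p$, $j$ and $\eta$ we prove a matching lower bound, which holds for every deterministic rule that builds multipliers and proximal terms from derivatives at earlier outer iterates and keeps the curvature of the added terms of order $\rho$. We also bound the total work when the subproblems are solved by a Newton-conjugate-gradient method.
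\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
in which $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are of class $C^2$, $f$ may be nonconvex, and $c$ may be nonlinear. Approximate optimality is measured as in Xie and Wright \cite{XW}.

\begin{definition}[$\epsilon$-1o]\label{def:1o}
A point $x$ is $\epsilon$-1o if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda\in\R^m$.
\end{definition}

\begin{definition}[$\epsilon$-2o]\label{def:2o}
A point $x$ is $\epsilon$-2o if it satisfies Definition~\ref{def:1o} with a multiplier $\lambda$ for which
\[
d^T\Big(\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x)\Big)d\ge-\epsilon\|d\|^2\quad\text{whenever }\nabla c(x)^Td=0 .
\]
\end{definition}

The augmented Lagrangian (AL) method of Hestenes \cite{Hes} and Powell \cite{Pow} reduces \eqref{prob} to a sequence of unconstrained problems. In Rockafellar's proximal form \cite{Roc} (Proximal AL), the point $x_{k+1}$ approximately minimizes
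\begin{equation}\label{classical}
f(x)+\lambda_k^Tc(x)+\frac\rho2\|c(x)\|^2+\frac\beta2\|x-x_k\|^2,
\end{equation}
and $\lambda_{k+1}=\lambda_k+\rho c(x_{k+1})$. The main theorem of \cite{XW} (Theorem~2 and Corollary~1 there) describes a trade-off between the size of $\rho$ and the number of subproblems. With $\beta=\epsilon^\eta/2$ and $\rho=\Omega(\epsilon^{-\eta})$, it suffices to solve $\sO(\epsilon^{\eta-2})$ subproblems. This holds for $\epsilon$-1o points when $\eta\in[0,2]$ and for $\epsilon$-2o points when $\eta\in[1,2]$. In this paper we improve the trade-off and show that the improved one is optimal.

\subsection{Complexity measures}

We use the three measures of \cite{XW}.
\begin{itemize}
\item \emph{Outer iteration complexity} counts subproblems.
\item \emph{Total iteration complexity} counts the steps of the inner solver over all subproblems.
\item \emph{Operation complexity} counts Hessian-vector products.
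\end{itemize}
Our main results concern the first. It has to be read together with $\rho$, which governs the conditioning of the subproblems. One subproblem is enough once $\rho$ is a large multiple of $1/\epsilon$ (Remark~\ref{rem:large}), so the range of interest is $\eta\in[0,1)$.

\subsection{Related work}

\paragraph{AL with a growing penalty.}
Outer iteration bounds for methods that may increase $\rho$ without limit appear in \cite{GY,HLP}, and for the quadratic penalty method in \cite{GG}. The count can be logarithmic in $1/\epsilon$, but the penalty is then either allowed to reach order $1/\epsilon$ or more, or assumed to stay bounded. He, Lu and Pong \cite{HLP} reduce the total iteration bounds of \cite{XW}, which are $\sO(\epsilon^{-11/2})$ and $\sO(\epsilon^{-7})$ for the two kinds of points, to $\tilde\sO(\epsilon^{-7/2})$ and $\tilde\sO(\epsilon^{-5})$.

\paragraph{AL with a fixed penalty.}
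El Bourkhissi and Necoara \cite{BN} and Liu, Deng, Wang and Wen \cite{LDWW} linearize the subproblem and obtain $\epsilon$-1o points in $\sO(\epsilon^{-2})$ iterations with constant $\rho$. Their iterations are cheaper than those of \cite{XW}, and the exponent is the same. We know of no smaller exponent for a multiplier method with constant penalty on \eqref{prob}.

\paragraph{Multiplier functions.}
Fletcher \cite{Fle} substituted the least-squares multiplier $\Lambda(x)$ for $\lambda_k$ and obtained a smooth exact penalty function. Goyens, Eftekhari and Boumal \cite{GEB} minimize it with $\sO(\epsilon^{-2})$ and $\sO(\epsilon^{-3})$ iterations for first-order and second-order points. There is no outer loop, but each function value requires a least-squares solve, and the Hessian involves third derivatives of $f$ and $c$. Using the vector $\Lambda(x_k)$ as multiplier is also classical; see \cite{CGT}. Our method lies between these two choices.

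\paragraph{Other complexity results.}
The sequential cubic programming method of Dimou and O'Neill \cite{DO} needs $\sO(\epsilon^{-3/2})$ and $\sO(\epsilon^{-3})$ iterations under Lipschitz Hessians. For inequality constraints, Jiang et al.\ \cite{LUR} attain $\sO(\epsilon^{-7/4})$ gradient evaluations through local unconstrained reformulations. Without constraints, the evaluation complexity under Lipschitz $p$th derivatives is $\Theta(\epsilon^{-(p+1)/p})$ \cite{BGMST,CDHS}. Such lower bounds do not apply to outer iterations, since a subproblem solver evaluates $f$ many times.

We borrow several devices from this literature. Regularization by a higher power of the step follows \cite{BGMST,Nes}. The hard instance uses the chain structure and adversarial rotations of \cite{CDHS}, a negative-curvature chain in the spirit of \cite{ACDFSS}, and a smoothed progress indicator like that of \cite{ACDFSW}.

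\subsection{Contributions}

Let $\ell_k$ be the Taylor polynomial of degree $p-1$ of $\Lambda$ at $x_k$. In place of \eqref{classical} we minimize
\begin{equation}\label{psi}
\psi_k(x)\triangleq f(x)+\ell_k(x)^Tc(x)+\frac\rho2\|c(x)\|^2+\frac{\beta}{2p}\|x-x_k\|^{2p},\qquad \beta=\Theta(1/\rho).
\end{equation}
For $p=2$ the multiplier is affine and the proximal term is quartic. As in \cite{XW}, the inner solver only has to return an approximately stationary point that does not increase $\psi_k$.

We prove that, for Lipschitz $p$th derivatives and $j\in\{1,2\}$ with $j\le p$, an $\epsilon$-$j$o point is found in
\begin{equation}\label{rate}
\sO\Big(\epsilon^{-1}(\rho\epsilon)^{-j/(2p-j)}\Big)
\end{equation}
outer iterations, for every $\rho$ between a constant and $1/\epsilon$ (Theorems~\ref{thm:1o} and~\ref{thm:2o}). Table~\ref{tab} lists the exponents. Under Lipschitz Hessians, which \cite{XW} assumes for its total complexity results, the first-order exponent improves for every $\eta\in[0,1)$, and the second-order bound no longer needs $\eta\ge1$. The gain arises because an error of size $\|x-x_k\|^p$ in the multiplier affects the subproblem only through its square. The analysis uses an error bound on the constraints in place of full rank of the Jacobian.

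We then prove that \eqref{rate} is optimal (Theorem~\ref{thm:lb}). The lower bound holds with one linear constraint and allows arbitrary multiplier functions and proximal terms. Its case $p=1$ shows that the exponent of \cite{XW} cannot be lowered without additional smoothness.

Finally, we verify that the saving does not shift work to the inner loop. With $p=2$ and constant $\rho$, Newton-CG takes $\sO(\epsilon^{-3/2})$ and $\sO(\epsilon^{-3})$ iterations in total, the same orders as in \cite{DO} and in unconstrained optimization (Theorem~\ref{thm:total}).

\begin{table}[t]
\centering
\caption{Outer iteration complexity with $\rho=\Theta(\epsilon^{-\eta})$, $\eta\in[0,1)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & $\epsilon$-1o & $\epsilon$-2o\\
\midrule
Proximal AL \cite{XW} & $\sO(\epsilon^{-(2-\eta)})$ & no bound\\
Linearized AL \cite{BN,LDWW}, $\eta=0$ & $\sO(\epsilon^{-2})$ & no bound\\
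This paper, $p=2$ & $\Theta(\epsilon^{-(4-\eta)/3})$ & $\Theta(\epsilon^{-(2-\eta)})$\\
This paper, general $p$ & $\Theta(\epsilon^{-(2p-\eta)/(2p-1)})$ & $\Theta(\epsilon^{-(p-\eta)/(p-1)})$, $p\ge2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:pre} gives the assumptions and defines the multiplier function. Section~\ref{sec:outer} proves the upper bounds and Section~\ref{sec:lb} the lower bounds. Section~\ref{sec:total} accounts for the inner iterations, and Section~\ref{sec:con} concludes. One elementary lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
Vectors carry the Euclidean norm, and matrices and higher derivatives $D^iF$ carry the induced operator norm. The columns of $\nabla c(x)\in\R^{n\times m}$ are the constraint gradients. We write $\sF$ for the feasible set and $B(x,r)$ for an open ball. The symbol $\tilde\sO$ suppresses logarithmic factors.

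\paragraph{Assumptions.}
Fix an integer $p\ge1$.

\begin{assumption}\label{A1}
For some $\rho_0\ge0$, the function $f+\frac{\rho_0}2\|c\|^2$ has compact level sets. We denote by $\bar L$ a lower bound for it.
\end{assumption}

As in \cite{XW}, the initial point is nearly feasible. For given $\bar U\in\R$ and $C_0\ge0$ we require
\begin{equation}\label{start}
f(x_0)\le\bar U,\qquad \rho\|c(x_0)\|^2\le C_0,
\end{equation}
and we put
\[
\alpha\triangleq\bar U+C_0+2,\qquad \Delta\triangleq\alpha-\bar L,\qquad
S\triangleq\Big\{x: f(x)+\frac{\rho_0}2\|c(x)\|^2\le\alpha\Big\}.
\]
The next two assumptions refer to the set $\sN\triangleq\{x:\dist(x,S)<\delta\}$, for some $\delta\in(0,1]$.

\begin{assumption}\label{A2}
On $\sN$, the derivatives of $f$ and $c$ of orders $1,\dots,p$ exist and are bounded by $M\ge1$. The $p$th derivatives are $M$-Lipschitz on each ball contained in $\sN$.
\end{assumption}

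\begin{assumption}\label{A3}
There is $\sigma>0$ such that $\sigma\dist(x,\sF)\le\|c(x)\|$ for all $x\in\sN$ with $\|c(x)\|\le\delta$.
\end{assumption}

For $p=1$ these conditions follow from the hypotheses of \cite[Theorem~2]{XW}. Assumption~\ref{A2} holds because $f$ and $c$ are $C^2$ and $S$ is compact. Those hypotheses also make $\nabla c$ have full column rank on a level set containing $S$, so Lyusternik's theorem and compactness give Assumption~\ref{A3} for small $\delta$ and $\sigma$. Assumption~\ref{A3} also admits redundant constraints.

In Sections~\ref{sec:pre} and~\ref{sec:outer}, Assumptions~\ref{A1}--\ref{A3} and \eqref{start} are in force. A \emph{constant}, including one hidden in $\sO(\cdot)$, depends only on $p,\rho_0,C_0,\Delta,M,\sigma,\delta$. In particular, it does not depend on $\rho$, $\epsilon$, the dimensions, or the diameter of $S$.

\paragraph{The multiplier function.}
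Given a singular value decomposition $\nabla c(x)=\sum_is_iu_iv_i^T$, let
\[
N(x)\triangleq\sum_{s_i>\sigma/2}s_i^{-1}u_iv_i^T,\qquad
\Pi(x)\triangleq\nabla c(x)^TN(x),\qquad
\Lambda(x)\triangleq-N(x)^T\nabla f(x).
\]
Then $\|N\|\le2/\sigma$, the matrix $\Pi$ is an orthogonal projector, and $\Pi\Lambda=\Lambda$. When no nonzero singular value is discarded, $\Lambda$ is the least-squares multiplier. The iterates will stay in the set
\[
\sT\triangleq\{x\in S:\|c(x)\|\le\delta_2\},\quad\text{where}\quad
\delta_1\triangleq\min\Big\{\frac\delta2,\frac{\sigma}{4M}\Big\},\quad
\delta_2\triangleq\min\Big\{\delta,\frac{\sigma\delta_1}4\Big\}.
\]
The following facts are proved in the Appendix. That an error bound forces a manifold structure is known in a closely related setting \cite{RB}.

\begin{lemma}\label{lem:geo}
Let $x\in\sT$ and let $\bar x$ be a nearest point of $\sF$, so that $\|x-\bar x\|\le\|c(x)\|/\sigma\le\delta_1/4$.
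\begin{itemize}
\item[(i)] On $B(\bar x,\delta_1)\subseteq\sN$, the maps $N$, $\Pi$, $\Lambda$ and their derivatives up to order $p-1$ are bounded and Lipschitz, with constants $\sO(1)$. The matrix $N(\bar x)\nabla c(\bar x)^T$ is the orthogonal projector onto $\range\nabla c(\bar x)$.
\item[(ii)] $\|c(x)\|\le2\|\Pi(x)c(x)\|$.
\item[(iii)] For each unit vector $d$ with $\nabla c(\bar x)^Td=0$ there is a $C^2$ curve $y(s)$ in $\sF$ with $y(0)=\bar x$, $y'(0)=d$, $y''(0)\in\range\nabla c(\bar x)$ and $\|y''(0)\|\le M/\sigma$.
\item[(iv)] $x-\bar x\in\range\nabla c(\bar x)$ and $\|x-N(x)c(x)-\bar x\|=\sO(\|x-\bar x\|^2)$.
\end{itemize}
\end{lemma}

For $z\in\sT$, part (i) applies on $B(z,\delta_1/2)$. Let $\ell$ be the Taylor polynomial of degree $p-1$ of $\Lambda$ at $z$. There is a constant $H\ge1$ such that
\begin{align}
\|\ell(x)\|+\|\nabla\ell(x)\|+\|D^2\ell(x)\|&\le H(1+\|x-z\|^p)&&\text{for all }x\in\R^n,\label{growth}\\
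\|\Lambda(x)-\ell(x)\|&\le H\|x-z\|^p&&\text{for all }x\in S.\label{taylor}
\end{align}
The first bound holds because the coefficients of $\ell$ are $\sO(1)$. The second is Taylor's theorem if $\|x-z\|<\delta_1/2$. Otherwise it follows, after enlarging $H$, from the first and from $\|\Lambda\|\le2M/\sigma$ on $S$.

\section{Outer iteration complexity of Proximal AL with polynomial multipliers}\label{sec:outer}

The method is stated as Algorithm~\ref{alg}. We ask the inner solver for
\begin{equation}\label{inner}
\|\nabla\psi_k(x_{k+1})\|\le\epsilon_g,\qquad\psi_k(x_{k+1})\le\psi_k(x_k),
\end{equation}
and, when a second-order point is sought, also for
\begin{equation}\label{inner2}
\nabla^2\psi_k(x_{k+1})\succeq-\epsilon_HI.
\end{equation}

\begin{algorithm}[h]
\caption{Proximal AL with polynomial multipliers}\label{alg}
\begin{enumerate}
\item[0.] Choose $x_0$ and positive $\rho,\beta,r,\epsilon_g$ (and $\epsilon_H$). Set $k\leftarrow0$.
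\item[1.] Let $\ell_k$ be the Taylor polynomial of degree $p-1$ of $\Lambda$ at $x_k$, and define $\psi_k$ by \eqref{psi}.
\item[2.] Find $x_{k+1}$ satisfying \eqref{inner} (and \eqref{inner2}).
\item[3.] If $\|x_{k+1}-x_k\|\le r$, output $\hat x=x_{k+1}-N(x_{k+1})c(x_{k+1})$ and stop. Otherwise increase $k$ by one and go to Step 1.
\end{enumerate}
\end{algorithm}

Define the constants
\[
K\triangleq4H+\frac8\sigma(H+1+4p\Delta),\qquad
\gamma\triangleq2p(2HK+1),\qquad
\bar\rho\triangleq\max\Big\{4\rho_0,\ \gamma,\ \frac{2K}\sigma,\ \frac{8\Delta+C_0}{\delta_2^2}\Big\}.
\]
Throughout this section,
\begin{equation}\label{params}
\rho\ge\bar\rho,\qquad\beta=\gamma/\rho.
\end{equation}
These choices give $\gamma\ge8pH^2$, $\rho\ge\max\{2H^2,8H/\sigma\}$ and $\beta\le1$. Our Lyapunov function is Fletcher's penalty function at the iterates:
\[
P_k\triangleq f(x_k)+\Lambda(x_k)^Tc(x_k)+\frac\rho2\|c(x_k)\|^2=\psi_k(x_k).
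\]
We first bound the constraint violation by the length of the step.

\begin{lemma}[Bound for $\|c(x_{k+1})\|$]\label{lem:feas}
Suppose that $x_k\in\sT$ and $P_k\le\alpha-1$. Then, for all $x\in\R^n$,
\begin{equation}\label{coercive}
\psi_k(x)\ge f(x)+\frac{\rho_0}2\|c(x)\|^2+\frac\rho8\|c(x)\|^2+\frac\beta{4p}\|x-x_k\|^{2p}-1,
\end{equation}
and $\{x:\psi_k(x)\le P_k\}\subseteq\sT$. Any $x_{k+1}$ satisfying \eqref{inner} obeys
\begin{equation}\label{feas}
\rho\|c(x_{k+1})\|\le K\big(\|x_{k+1}-x_k\|^p+\epsilon_g\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $t=\|x-x_k\|$. Young's inequality and \eqref{growth} give
\[
\ell_k^Tc\ge-\frac\rho4\|c\|^2-\frac{2H^2(1+t^{2p})}\rho\ge-\frac\rho4\|c\|^2-1-\frac\beta{4p}t^{2p}.
\]
Since $\rho/4\ge\rho_0/2+\rho/8$, this proves \eqref{coercive}. If $\psi_k(x)\le\alpha-1$, then \eqref{coercive} yields
\begin{equation}\label{level}
x\in S,\qquad\|c(x)\|^2\le8\Delta/\rho\le\delta_2^2,\qquad\beta t^{2p}\le4p\Delta,
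\end{equation}
so $x\in\sT$.

Now let $x=x_{k+1}$. Multiply the identity
\[
\nabla\psi_k=\nabla f+\nabla c\,(\ell_k+\rho c)+\nabla\ell_k\,c+\beta t^{2p-2}(x-x_k)
\]
by $N(x)^T$. Using $N^T\nabla f=-\Pi\Lambda$ and $N^T\nabla c=\Pi$, we get
\[
\rho\,\Pi c=\Pi(\Lambda-\ell_k)+N^T\big(\nabla\psi_k-\nabla\ell_k\,c-\beta t^{2p-2}(x-x_k)\big).
\]
By Lemma~\ref{lem:geo}(ii), \eqref{growth} and \eqref{taylor},
\[
\rho\|c\|\le2Ht^p+\frac4\sigma\big(\epsilon_g+H(1+t^p)\|c\|+\beta t^{2p-1}\big).
\]
We have $4H/\sigma\le\rho/2$. By \eqref{level}, also $\|c\|\le1$ and $\beta t^{p-1}\le\beta+\beta t^{2p}\le1+4p\Delta$. Hence
\[
\frac\rho2\|c\|\le2Ht^p+\frac4\sigma\big(\epsilon_g+(H+1+4p\Delta)t^p\big),
\]
which implies \eqref{feas}.
\end{proof}

By \eqref{coercive}, $\psi_k$ has a minimizer, so Step 2 can be carried out. Next we count the long steps.

\begin{lemma}\label{lem:count}
Suppose that $\epsilon_g\le r^p$. At each iteration, $x_k\in\sT$ and $\bar L-1\le\psi_k(x_{k+1})\le P_k\le\alpha-1$. If the algorithm does not stop at iteration $k$, then
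\begin{equation}\label{decrease}
P_{k+1}\le\psi_k(x_{k+1})-r^{2p}/\rho .
\end{equation}
Consequently it stops after at most $1+\rho\Delta/r^{2p}$ outer iterations.
\end{lemma}

\begin{proof}
By \eqref{start} and \eqref{params}, $x_0\in\sT$ and
$P_0\le\bar U+H^2/(2\rho)+\rho\|c(x_0)\|^2\le\alpha-1$.
Suppose that $x_k\in\sT$ and $P_k\le\alpha-1$. Lemma~\ref{lem:feas} gives $x_{k+1}\in\sT$ and $\psi_k(x_{k+1})\ge\bar L-1$. If $t=\|x_{k+1}-x_k\|>r$, then $\epsilon_g\le t^p$, and \eqref{taylor} and \eqref{feas} give
\[
P_{k+1}-\psi_k(x_{k+1})=\big(\Lambda(x_{k+1})-\ell_k(x_{k+1})\big)^Tc(x_{k+1})-\frac\beta{2p}t^{2p}
\le\Big(2HK-\frac\gamma{2p}\Big)\frac{t^{2p}}\rho=-\frac{t^{2p}}\rho .
\]
This proves \eqref{decrease} and continues the induction. Each such iteration lowers $P_k$ by at least $r^{2p}/\rho$, and $P_k$ stays in an interval of length $\Delta$.
\end{proof}

After a short step, \eqref{feas} bounds the constraint violation only by $\sO(r^p/\rho)$. The next lemma shows that the nearest feasible point is stationary to the much smaller tolerance $\sO(\epsilon_g+r^{2p-1}/\rho)$. This is why Step 3 corrects $x_{k+1}$ before returning it. We write
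\[
G(x)\triangleq\nabla f(x)+\nabla c(x)\Lambda(x),\qquad
W(x)\triangleq\nabla^2f(x)+\sum_{i=1}^m\Lambda_i(x)\nabla^2c_i(x).
\]

\begin{lemma}\label{lem:short}
Suppose that $r\le\delta_1/8$, that $\epsilon_g\le r^p$, and that the algorithm stops at iteration $k$. Let $\bar x$ be a point of $\sF$ nearest to $x_{k+1}$. Then
\[
\|\hat x-\bar x\|=\sO(r^{2p}/\rho^2),\qquad\|G(\bar x)\|=\sO(\epsilon_g+r^{2p-1}/\rho).
\]
If $p\ge2$ and \eqref{inner2} holds, then every unit vector $d$ with $\nabla c(\bar x)^Td=0$ satisfies
\[
d^TW(\bar x)d\ge-\sO(\epsilon_g+\epsilon_H+r^{2p-2}/\rho).
\]
\end{lemma}

\begin{proof}
Put $x=x_{k+1}$ and $\nu=\|x-\bar x\|$. By \eqref{feas} and \eqref{params},
\begin{equation}\label{nu}
\nu\le\frac{2Kr^p}{\sigma\rho}\le r^p\le r .
\end{equation}
The bound on $\|\hat x-\bar x\|$ follows from Lemma~\ref{lem:geo}(iv).

For the other claims we compare $f$ along a feasible curve through $\bar x$ with $\psi_k$ along a parallel curve through $x$. Take a unit vector $d$ with $\nabla c(\bar x)^Td=0$ and the curve $y$ of Lemma~\ref{lem:geo}(iii). Define
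\[
\omega=\nabla c(\bar x)^T(x-\bar x),\qquad e(s)=N(y(s))\,\omega,\qquad X(s)=y(s)+e(s).
\]
Then $\|\omega\|\le M\nu$, and $X(0)=x$ by parts (i) and (iv) of Lemma~\ref{lem:geo}. Choose an interval $\mathcal I$ around $0$ so small that $y'$ and $y''$ are $\sO(1)$ on $\mathcal I$, and that the segment from $y(s)$ to $X(s)$ lies in $B(x_k,3r)$ for $s\in\mathcal I$. This ball is contained in $B(x_k,\delta_1/2)$, where Lemma~\ref{lem:geo}(i) applies.

Fix $j\in\{1,2\}$ with $j\le p$. For a function on $\mathcal I$, let $|\cdot|_j$ be its $W^{j,\infty}$ norm, the sum of the essential suprema of its derivatives of orders $0,\dots,j$. We claim that
\begin{equation}\label{key}
E(s)\triangleq\psi_k(X(s))-f(y(s))\quad\text{satisfies}\quad|E|_j=\sO(r^{2p-j}/\rho).
\end{equation}
The estimates below use the product and chain rules for this norm. Lemma~\ref{lem:geo}(i) gives $|e|_j=\sO(\nu)$ and $|\Pi(y)\omega|_j=\sO(\nu)$. For $F\in\{f,c\}$, let $R_F=F(X)-F(y)-DF(y)[e]$, so that
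\[
R_F=\int_0^1\big(DF(y+\tau e)-DF(y)\big)[e]\,d\tau=\int_0^1(1-\tau)D^2F(y+\tau e)[e,e]\,d\tau .
\]
If $j=p$, the first formula gives $|R_F|_j=\sO(\nu)$, because $DF$ has Lipschitz derivatives up to order $j-1$. If $j<p$, then $D^2F$ has this property, and the second formula gives $|R_F|_j=\sO(\nu^2)$. By \eqref{nu}, in both cases
\begin{equation}\label{rem}
|R_F|_j=\sO(\nu r^{p-j}).
\end{equation}
Since $c(y)=0$, we have $c(X)=\Pi(y)\omega+R_c$, and so $|c(X)|_j=\sO(\nu)$. Moreover $\nabla f(y)^Te=-\Lambda(y)^T\Pi(y)\omega$. Substitution in \eqref{psi} yields
\begin{equation}\label{Eid}
E=\big(\ell_k(X)-\Lambda(y)\big)^T\Pi(y)\omega+R_f+\ell_k(X)^TR_c+\frac\rho2\|c(X)\|^2+\frac\beta{2p}\|X-x_k\|^{2p}.
\end{equation}
On $B(x_k,3r)$ all derivatives of the polynomial $\ell_k$ are $\sO(1)$. Hence $|\ell_k(X)|_j=\sO(1)$ and $|\ell_k(X)-\ell_k(y)|_j=\sO(\nu)$. On the same ball, for $0\le i\le p-1$, Taylor's theorem shows that $D^i(\ell_k-\Lambda)$ is $\sO(r^{p-i})$ and has Lipschitz constant $\sO(r^{p-i-1})$. Hence $|\ell_k(y)-\Lambda(y)|_j=\sO(r^{p-j})$. Finally, the derivatives of $\|\cdot-x_k\|^{2p}$ of order at most $j$ are $\sO(r^{2p-j})$ on this ball. With \eqref{rem} and \eqref{Eid} we obtain
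\[
|E|_j=\sO\big(\nu r^{p-j}+\rho\nu^2+\beta r^{2p-j}\big).
\]
Since $\nu=\sO(r^p/\rho)$ and $\beta=\gamma/\rho$, this proves \eqref{key}.

Take $j=1$. Dividing the increments of $f\circ y=\psi_k\circ X-E$ at $0$ by $s$ and letting $s\to0$ gives
\[
|\nabla f(\bar x)^Td|=\sO(\epsilon_g+r^{2p-1}/\rho).
\]
By Lemma~\ref{lem:geo}(i), $G(\bar x)$ is the orthogonal projection of $\nabla f(\bar x)$ onto $\ker\nabla c(\bar x)^T$. As $d$ is an arbitrary unit vector of that space, the bound on $G(\bar x)$ follows.

Now let $p\ge2$ and $j=2$. Since $X'$ is bounded and Lipschitz with constants $\sO(1)$, conditions \eqref{inner} and \eqref{inner2} give
\begin{align*}
&\psi_k(X(s))+\psi_k(X(-s))-2\psi_k(x)\\
&\qquad=\nabla\psi_k(x)^T\big(X(s)+X(-s)-2x\big)+s^2X'(0)^T\nabla^2\psi_k(x)X'(0)+o(s^2)\\
&\qquad\ge-\sO(\epsilon_g+\epsilon_H)\,s^2+o(s^2).
\end{align*}
The same second difference of $E$ is at most $|E|_2s^2$. Thus $(f\circ y)''(0)\ge-\sO(\epsilon_g+\epsilon_H+r^{2p-2}/\rho)$. Along the feasible curve, $f$ agrees with $f+\Lambda(\bar x)^Tc$, so
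\[
(f\circ y)''(0)=d^TW(\bar x)d+G(\bar x)^Ty''(0).
\]
The last term vanishes because $y''(0)\in\range\nabla c(\bar x)$.
\end{proof}

\paragraph{First-order complexity.}
It remains to choose $r$.

\begin{theorem}[First-order complexity]\label{thm:1o}
Let Assumptions~\ref{A1}--\ref{A3} hold with $p\ge1$. There is a constant $\kappa\in(0,1]$ with the following property. Let $\bar\rho\le\rho\le1/\epsilon$, let $x_0$ satisfy \eqref{start}, and run Algorithm~\ref{alg} with condition \eqref{inner} and
\[
\beta=\gamma/\rho,\qquad\epsilon_g=\kappa\epsilon,\qquad r=(\kappa\rho\epsilon)^{1/(2p-1)} .
\]
Then the output is $\epsilon$-1o with multiplier $\Lambda(\hat x)$, and the number of outer iterations is
\[
\sO\big(\epsilon^{-1}(\rho\epsilon)^{-1/(2p-1)}\big).
\]
For $\rho=\Theta(\epsilon^{-\eta})$ this is $\sO(\epsilon^{-(2p-\eta)/(2p-1)})$.
\end{theorem}

\begin{proof}
Take $\kappa\le(\delta_1/8)^{2p}$. Then $r\le\delta_1/8$ and $\epsilon_g=r^{2p-1}/\rho\le r^p$. By Lemma~\ref{lem:count}, there are at most $1+\rho\Delta(\kappa\rho\epsilon)^{-2p/(2p-1)}$ outer iterations, which is of the stated order. By Lemma~\ref{lem:short}, $\|\hat x-\bar x\|$ and $\|G(\bar x)\|$ are $\sO(\kappa\epsilon)$, with constants independent of $\kappa$. For small $\kappa$ we thus have $\hat x\in B(\bar x,\delta_1)$, where $c$ and $G$ are $\sO(1)$-Lipschitz. Hence $\|c(\hat x)\|+\|G(\hat x)\|=\sO(\kappa\epsilon)$, which is at most $\epsilon$ if the constant $\kappa$ is small enough.
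\end{proof}

\begin{remark}
The method of \cite{XW} does not benefit from additional smoothness. Take $f(u,v)=\epsilon^2u^2/2$, $c(u,v)=v$, $x_0=(2/\epsilon,0)$ and $\lambda_0=0$. Our assumptions hold for every $p$, uniformly in $\epsilon\le1$. Exact minimization of \eqref{classical} gives $u_k=(2/\epsilon)(1+\epsilon^2/\beta)^{-k}$. No iterate is $\epsilon$-1o before $k=\beta\epsilon^{-2}\ln2$, which is $\Omega(\epsilon^{\eta-2})$ for $\beta=\epsilon^\eta/2$.
\end{remark}

\paragraph{Second-order complexity.}
A smaller value of $r$ gives second-order points over the same range of penalties.

\begin{theorem}[Second-order complexity]\label{thm:2o}
Let Assumptions~\ref{A1}--\ref{A3} hold with $p\ge2$. There is a constant $\kappa\in(0,1]$ with the following property. Let $\bar\rho\le\rho\le1/\epsilon$, let $x_0$ satisfy \eqref{start}, and run Algorithm~\ref{alg} with conditions \eqref{inner}, \eqref{inner2} and
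\[
\beta=\gamma/\rho,\qquad\epsilon_g=\epsilon_H=\kappa\epsilon,\qquad r=(\kappa\rho\epsilon)^{1/(2p-2)} .
\]
Then the output is $\epsilon$-2o with multiplier $\Lambda(\hat x)$, and the number of outer iterations is
\[
\sO\big(\epsilon^{-1}(\rho\epsilon)^{-1/(p-1)}\big).
\]
For $\rho=\Theta(\epsilon^{-\eta})$ this is $\sO(\epsilon^{-(p-\eta)/(p-1)})$.
\end{theorem}

\begin{proof}
For $\kappa\le(\delta_1/8)^{2p}$ we have $r\le\delta_1/8$ and $r^{2p-1}/\rho\le r^{2p-2}/\rho=\epsilon_g\le r^p$. The iteration bound and the first-order conditions follow as in Theorem~\ref{thm:1o}, and again $\|\hat x-\bar x\|=\sO(\kappa\epsilon)$.

Let $d$ be a unit vector with $\nabla c(\hat x)^Td=0$, and let $\bar d$ be its projection onto $\ker\nabla c(\bar x)^T$. Then
\[
\|d-\bar d\|=\big\|N(\bar x)\big(\nabla c(\bar x)-\nabla c(\hat x)\big)^Td\big\|=\sO(\kappa\epsilon).
\]
Since $p\ge2$, the matrix $W$ is bounded and Lipschitz on $B(\bar x,\delta_1)$ with constants $\sO(1)$. Lemma~\ref{lem:short} therefore gives
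\[
d^TW(\hat x)d\ge\bar d^TW(\bar x)\bar d-\sO(\kappa\epsilon)\ge-\sO(\kappa\epsilon),
\]
which is at least $-\epsilon$ for small $\kappa$.
\end{proof}

\begin{remark}\label{rem:large}
For larger penalties one subproblem suffices, by an argument familiar from the quadratic penalty method (compare \cite{GG}). Let $D_S$ be the diameter of $S$, and take $p=1$ and $\epsilon_g=\epsilon_H=\epsilon/2\le1$. With the multiplier $\Lambda(x_0)+\rho c(x_1)$, the gradient of the Lagrangian at $x_1$ has norm at most $\epsilon_g+\beta D_S$. Under \eqref{inner2}, its Hessian is bounded below by $-(\epsilon_H+\beta)$ on $\ker\nabla c(x_1)^T$. By \eqref{feas}, $\|c(x_1)\|\le K(D_S+1)/\rho$. So $x_1$ is $\epsilon$-1o, and $\epsilon$-2o under \eqref{inner2}, once $\rho\ge\max\{\bar\rho,\,2\gamma(D_S+1)/\epsilon\}$.
\end{remark}

\section{Lower bounds on outer iteration complexity}\label{sec:lb}

We now show that no other choice of multipliers or proximal terms gives better exponents. In this section $x=(u,v)\in\R^{n-1}\times\R$, and the only constraint is $c(x)=v$. Let $\sP_p$ be the class of such problems, in any dimension, with $f\in C^\infty$, $f\ge-1$, $x_0=0$ and $f(0)\le0$, that satisfy Assumptions~\ref{A1}--\ref{A3} with
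\[
\rho_0=\sigma=\delta=1,\qquad\bar U=C_0=0,\qquad\bar L=-1,\qquad M=M_p .
\]
The number $M_p$ depends only on $p$ and is fixed in Lemma~\ref{lem:inst}. Theorems~\ref{thm:1o} and~\ref{thm:2o} hold uniformly on $\sP_p$.

\begin{definition}\label{def:seq}
A \emph{sequential method} knows $c$ and the derivatives of $f$ of all orders (including the value) at $x_0$. At outer iteration $k$ it selects, as a deterministic function of its information, a $C^2$ function $\theta_k:\R^n\to\R$ and a point $z_k$. A solver returns a local minimizer $x_{k+1}$ of $\psi_k=f+\theta_k$ with $\psi_k(x_{k+1})\le\psi_k(z_k)$, and the method learns all derivatives of $f$ at $z_k$ and $x_{k+1}$. At the end it outputs a point of its choice.

The method has \emph{curvature} $\varrho$ if, in every run on a problem in $\sP_p$, each $\psi_k$ has compact level sets and
\begin{equation}\label{curv}
\partial_v^2\theta_k(x)\le\varrho\quad\text{whenever}\quad\theta_k(x)\le\psi_k(z_k)+2 .
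\end{equation}
\end{definition}

Condition \eqref{curv} prevents a method from hiding a larger penalty in its multiplier or proximal term. The subproblem \eqref{classical} has curvature $\rho+\beta$, however $\lambda_k$ and the proximal center are chosen, so momentum and higher-order multiplier updates are covered.

Algorithm~\ref{alg} has curvature $\sO(\rho)$. Indeed, with $t=\|x-x_k\|$, inequality \eqref{coercive} and $P_k\le1$ show that $v=\sO(1)$ and $t^{2p}=\sO(\rho)$ on the set in \eqref{curv}. There, by \eqref{growth},
\[
\partial_v^2\theta_k=\rho+2\partial_v\ell_k+v\,\partial_v^2\ell_k+\sO(\beta t^{2p-2})=\sO(\rho).
\]
Fletcher's exact penalty is not covered, because its added term uses $\nabla f$ at every point the solver visits.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $j\in\{1,2\}$ and $p\ge j$. There is $\kappa_p>0$, depending only on $p$, such that the following holds whenever $1\le\varrho\le\kappa_p/\epsilon$. For every sequential method with curvature $\varrho$ there are a problem in $\sP_p$ and valid answers of the solver for which the method does not output an $\epsilon$-$j$o point within
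\[
\kappa_p\,\epsilon^{-1}(\varrho\epsilon)^{-j/(2p-j)}
\]
outer iterations.
\end{theorem}

The instance is a chain of stages, each with two hidden coordinates. A chain alone would not do, since the solver could run down all of it in one call. We therefore add to each stage a term, called a trap, that vanishes on the feasible set. With the right sign, it creates an infeasible local minimizer of the subproblem halfway through the stage.

\paragraph{The instance.}
Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $b_1(t)=\chi(|t|-1)$ and $b_2(t)=\chi(|t|-2)$. Choose smooth nonnegative functions $a$ and $\phi$, with compactly supported derivatives, as follows.
\begin{itemize}
\item For $j=1$: $a(t)=\chi(t-3)$, and $\phi$ is nondecreasing with $\phi'\ge5$ on $[-1,4]$. Put $Q=(-\infty,4]$.
\item For $j=2$: $a$ vanishes on $[-3,3]$, is convex on $[-4,4]$, and is at least $1$ outside $[-4,4]$; and $\phi(t)=t^2$ on $[-4,4]$. Put $Q=[-4,4]$.
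\end{itemize}
In both cases $a=0$ on $[-3,3]$, $a\ge1$ outside $Q$, and
\begin{equation}\label{Qprop}
a^{(j)}(t)\ge0,\qquad\phi^{(j)}(t)\ge0,\qquad\frac{d^j}{dt^j}\Big(\frac{t^2}2-\phi(t)\Big)\le-1\qquad\text{for }t\in Q .
\end{equation}
Let $A\ge1$ bound $a$ and $\phi$. For $\xi,\zeta\in\R^J$ and signs $s_1,\dots,s_J\in\{\pm1\}$, define
\begin{align*}
g(\xi,\zeta)&=\sum_{i=1}^Ja(\xi_{i-1})a(\zeta_{i-1})\big(\phi(\xi_i)+\phi(\zeta_i)\big),\\
\tau(\xi,\zeta)&=\sum_{i=1}^Js_i\tau_i,\qquad
\tau_i=b_2(\xi_i)\big(1-b_1(\zeta_i)\big)\,\chi\Big(1-2\sum_{l>i}b_1(\xi_l)^2\Big),
\end{align*}
where $a(\xi_0)a(\zeta_0)$ is read as $1$.

These functions have derivative bounds that we can control as $J$ grows. Clearly $0\le g\le2A^3J$ and $\|Dg\|=\sO(\sqrt J)$. The terms of $g$ with $i$ even involve disjoint groups of at most four variables, and so do the terms with $i$ odd. Hence $\|D^qg\|$ is bounded independently of $J$ for each $q\ge2$.

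On the support of $\tau_i$ the sum $B_i=\sum_{l>i}b_1(\xi_l)^2$ is at most $1/2$, while $b_1(\xi_l)=1$ on the support of $\tau_l$. The supports are therefore pairwise disjoint, and $|\tau|\le1$. Also $\|DB_i\|\le2\|b_1'\|_\infty\sqrt{B_i}$, and the higher derivatives of $B_i$ are diagonal tensors with bounded entries. Hence each $\|D^q\tau\|$ is bounded independently of $J$ and of the signs. Let $C_\tau$ bound $\|D\tau\|$ and $\|D^2\tau\|$.

Now set
\begin{equation}\label{scales}
r=\big(16A^3(C_\tau+2)\varrho\epsilon\big)^{1/(2p-j)},\qquad
h=\frac{r^{2p}}{16A^3\varrho},\qquad
J=\Big\lfloor\frac{4\varrho}{r^{2p}}\Big\rfloor,\qquad n=5J+1 .
\end{equation}
We take $\kappa_p$ so small that $r\le1/2$. Then $J\ge16$, $hg\le1/2$ and $h/r^j=(C_\tau+2)\epsilon$. For orthonormal vectors $w_1,w_1',\dots,w_J,w_J'\in\R^{n-1}$, define
\begin{equation}\label{hard}
f(u,v)=h\Big(\frac{\|u\|^2}{2r^2}-g(\xi,\zeta)\Big)-r^{p+1}\tanh(v/r)\,\tau(\xi,\zeta),\qquad
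\xi_i=\frac{w_i^Tu}r,\quad\zeta_i=\frac{(w_i')^Tu}r .
\end{equation}
We call $(w_i,w_i',s_i)$ \emph{stage} $i$. Let $f_i$ be the function \eqref{hard} with all sums in $g$, $\tau$ and the $\tau_l$ cut off at index $i$. It depends only on stages $1,\dots,i$.

\begin{lemma}\label{lem:inst}
For every choice of the stages, the following statements hold.
\begin{itemize}
\item[(i)] The problem belongs to $\sP_p$, for a suitable $M_p$.
\item[(ii)] No point with $\xi_J=0$ is $\epsilon$-$j$o.
\item[(iii)] If a point satisfies $\min\{|\xi_i|,|\zeta_i|\}<3$ and $\xi_l=0$ for all $l>i$, then $f=f_i$ near that point.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $f(0)\le0$ and $f\ge h\|u\|^2/(2r^2)-1$. This gives Assumption~\ref{A1} and shows that $h\|u\|^2/r^2\le6$ on $S$. Since $h\le r^{2p}\le r^2$, the quadratic term in \eqref{hard} has gradient of norm at most $\sqrt6+1$ on $\sN$, and Hessian of norm at most $1$. The term $hg$ has gradient $\sO(h\sqrt J/r)=\sO(\sqrt h/r)=\sO(1)$. Its derivatives of order $2\le q\le p+1$ are $\sO(h/r^q)=\sO(1)$, because $p+1\le2p$. The derivatives of order $q\le p+1$ of the last term are $\sO(r^{p+1-q})=\sO(1)$. This proves Assumption~\ref{A2}. Assumption~\ref{A3} is immediate.

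(ii) We may assume $|v|\le\epsilon$. As $\xi_J=0\in Q$, there is a first index $i$ for which $\xi_i$ or $\zeta_i$ lies in $Q$. Suppose $\xi_i\in Q$; the other case is the same with $w_i'$ in place of $w_i$. Then $a(\xi_{i-1})a(\zeta_{i-1})\ge1$, and \eqref{Qprop} gives $\partial_{\xi_i}^jg\ge\phi^{(j)}(\xi_i)$. By \eqref{Qprop} again and $|\tanh(v/r)|\le\epsilon/r$, the $j$th derivative of $f$ in the direction $d=(w_i,0)$ is at most
\[
-h/r^j+C_\tau r^{p-j}\epsilon\le-2\epsilon .
\]
Since $\nabla c^Td=0$ and $\nabla^2c=0$, no multiplier makes the point $\epsilon$-$j$o.

(iii) Near the point, $a(\xi_i)a(\zeta_i)=0$, and $a(\xi_l)=b_1(\xi_l)=b_2(\xi_l)=0$ for all $l>i$. So all the terms omitted from $f_i$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We fix one stage per outer iteration and keep a list of points, initially containing only $0$. Each new vector $w_i$ or $w_i'$ is chosen orthogonal to the earlier vectors and to the $u$-parts of all points then on the list. Each of the at most $J-2$ iterations adds three points, and the output adds one, so the dimension $5J$ is sufficient.

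Fix stage 1 arbitrarily. By Lemma~\ref{lem:inst}(iii), $f=f_1$ near $0$ whatever the later stages are. Suppose that stages $1,\dots,i-1$ are fixed, where $2\le i\le J-1$, and that the history so far is a valid run for every completion of the stages that obeys our rule. Let $(\theta,z)$ be the method's next choice. We answer in three steps.
\begin{enumerate}
\item Add $z$ to the list and choose $w_i$. Let $f^\circ(u)$ be obtained from $f_i$ by deleting the term containing $\tau$ and replacing $\phi(\zeta_i)$ by $\phi(0)$. It does not depend on $w_i'$ or $s_i$.
\item Let $x^\circ=(u^\circ,v^\circ)$ minimize $f^\circ+\theta$ on the set $\{|\xi_i|\ge3\}$, with minimum value $m^\circ$. Choose $s_i$ with $s_iv^\circ\ge0$. Add $x^\circ$ to the list and choose $w_i'$.
\item Return a global minimizer $x^+$ of $\Psi=f_i+\theta$, together with the derivatives of $f_i$ at $z$ and $x^+$. Add $x^+$ to the list.
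\end{enumerate}
Both minimizers exist, because $f+\theta$ has compact level sets for any completion $f$, and $f^\circ$ and $f_i$ differ from $f$ by bounded functions. By Lemma~\ref{lem:inst}(iii), every completion agrees with $f_i$ near $z$. So \eqref{curv} holds with $\Psi(z)$ in place of $\psi_k(z_k)$.

We claim that $x^+$ lies outside $\mathcal R=\{|\xi_i|\ge3,\ |\zeta_i|\ge3\}$. Suppose otherwise. On $\mathcal R$ all traps of $f_i$ vanish: the $i$th because $b_1(\zeta_i)=1$, and the earlier ones because $b_1(\xi_i)=1$. Thus $f_i\ge f^\circ-hA^3$ on $\mathcal R$, and
\begin{equation}\label{inR}
m^\circ-hA^3\le\Psi(x^+)\le\Psi(z).
\end{equation}
Since $f^\circ\ge-1/2$ and $hA^3\le1/16$, it follows that $\theta(x^\circ)\le\Psi(z)+1$.

Neither $f^\circ$ nor the set $\{|\xi_i|\ge3\}$ involves $v$, so $\partial_v\theta(x^\circ)=0$. Put $\mu=r^p/(2\varrho)$ and $x'=(u^\circ,v^\circ+s_i\mu)$. Along the segment from $x^\circ$ to $x'$, as long as $\theta\le\Psi(z)+2$, condition \eqref{curv} gives
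\[
\theta\le\theta(x^\circ)+\varrho\mu^2/2=\theta(x^\circ)+2hA^3<\Psi(z)+2 .
\]
By continuity this bound holds on the whole segment. At $x'$ we have $|\xi_i|\ge3$ and $\zeta_i=0$, so the $i$th trap of $f_i$ equals $1$ and the others vanish. Using $\tanh t\ge t/2$ on $[0,1]$,
\[
f_i(x')=f^\circ(u^\circ)-r^{p+1}\tanh\frac{|v^\circ|+\mu}r\le f^\circ(u^\circ)-\frac{r^p\mu}2=f^\circ(u^\circ)-4hA^3 .
\]
Hence $\Psi(x')\le m^\circ-2hA^3$, which is less than $\Psi(x^+)$ by \eqref{inR}. This contradicts the choice of $x^+$ and proves the claim.

By the claim and Lemma~\ref{lem:inst}(iii), every completion $f$ agrees with $f_i$ near $x^+$ as well as near $z$. So $x^+$ is a local minimizer of $f+\theta$, its value does not exceed that at $z$, and the reported derivatives are correct. This completes the induction step.

If the method outputs a point within $J-2$ outer iterations, stage $J$ is still free. Add the output to the list and complete the stages. Then $\xi_J=0$ at the output, which is not $\epsilon$-$j$o by Lemma~\ref{lem:inst}(ii). Finally, by \eqref{scales},
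\[
J-2\ge\varrho/r^{2p}\ge\big(16A^3(C_\tau+2)\big)^{-2}\epsilon^{-1}(\varrho\epsilon)^{-j/(2p-j)},
\]
and the theorem follows after reducing $\kappa_p$ if necessary.
\end{proof}

\begin{remark}
For $\varrho=\Theta(\epsilon^{-\eta})$ with $\eta\in[0,1)$, Theorem~\ref{thm:lb} matches Theorems~\ref{thm:1o} and~\ref{thm:2o} up to constant factors. It is a worst case over the local minimizers that the solver may return, which is the setting of the upper bounds here and in \cite{XW}. As usual for dimension-free lower bounds, the instance depends on $\epsilon$, and its dimension and the diameter of $S$ are allowed to grow.
\end{remark}

\section{Total iteration/operation complexity}\label{sec:total}

In this section $p=2$, $\rho=\bar\rho$, and each subproblem is solved by the Newton-CG method of Royer, O'Neill and Wright \cite{ROW}, started at $x_k$. Since $\ell_k$ is affine, $\nabla^2\psi_k$ involves only first and second derivatives of $f$ and $c$, and evaluating $\psi_k$ or its derivatives requires no linear solve. When all $m$ singular values of $\nabla c(x_k)$ exceed $\sigma/2$, differentiating $\nabla c^TG=0$ gives the slope of $\ell_k$:
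\[
\nabla\Lambda=-\Big(W\nabla c+\big[\nabla^2c_1\,G,\ \dots,\ \nabla^2c_m\,G\big]\Big)(\nabla c^T\nabla c)^{-1}.
\]
Step 1 then costs one factorization of the Jacobian and $2m$ Hessian-vector products.

We need the following counterpart of \cite[Assumption~5]{XW}. Constants may now also depend on the quantities in it and on the parameters of Newton-CG.

\begin{assumption}\label{A4}
The trial points of Newton-CG lie in a fixed bounded open convex neighborhood of $S$ on which $f$ and $c$ have Lipschitz second derivatives. The minimum eigenvalue procedure called by Newton-CG uses $\tilde\sO(\epsilon_H^{-1/2})$ Hessian-vector products, with logarithmic dependence on its failure probability.
\end{assumption}

We use the following result from \cite[Theorem~4]{ROW}; see also \cite[Theorem~3 and Corollary~2]{XW}. Let $F$ have a compact level set at $z_0$, and a bounded Lipschitz Hessian on a neighborhood of that set containing the trial points. Then Newton-CG decreases $F$ monotonically and stops at a point $z$ with $\|\nabla F(z)\|\le\epsilon_g$ after
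\begin{equation}\label{ncg}
\sO\Big(1+\big(F(z_0)-F(z)\big)\max\{\epsilon_g^{-3}\epsilon_H^3,\ \epsilon_H^{-3}\}\Big)
\end{equation}
iterations, each using $\tilde\sO(\epsilon_H^{-1/2})$ Hessian-vector products. Unless the eigenvalue procedure fails, $\nabla^2F(z)\succeq-\epsilon_HI$. The published statement has a lower bound on $F$ in place of $F(z)$. Its proof adds up the decreases of the steps actually taken, which gives \eqref{ncg}.

\begin{theorem}\label{thm:total}
Let Assumptions~\ref{A1}--\ref{A4} and \eqref{start} hold with $p=2$ and $\rho=\bar\rho\le1/\epsilon$.
\begin{itemize}
\item[(i)] With the parameters of Theorem~\ref{thm:1o} and $\epsilon_H=\sqrt\epsilon$, Algorithm~\ref{alg} outputs an $\epsilon$-1o point after $\sO(\epsilon^{-4/3})$ outer iterations, $\sO(\epsilon^{-3/2})$ Newton-CG iterations, and $\tilde\sO(\epsilon^{-7/4})$ products with the matrices $\nabla^2\psi_k$.
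\item[(ii)] With the parameters of Theorem~\ref{thm:2o}, the three counts are $\sO(\epsilon^{-2})$, $\sO(\epsilon^{-3})$ and $\tilde\sO(\epsilon^{-7/2})$, and the output is $\epsilon$-2o with any prescribed probability less than one.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:feas} and~\ref{lem:count}, the level set of $\psi_k$ at $x_k$ is a compact subset of $S$. The coefficients of $\ell_k$ are $\sO(1)$, and $\rho$ and $\beta$ are constants. So the Hessians $\nabla^2\psi_k$ are bounded and Lipschitz on the neighborhood in Assumption~\ref{A4}, uniformly in $k$, and \eqref{ncg} holds with one constant for all subproblems.

By \eqref{decrease}, $\psi_k(x_k)-\psi_k(x_{k+1})\le P_k-P_{k+1}$ at every iteration but the last. At the last, this decrease is at most $P_k-(\bar L-1)$. The decreases therefore sum to at most $\Delta$. If there are $T$ outer iterations, the total number of Newton-CG iterations is
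\[
\sO\big(T+\Delta\max\{\epsilon_g^{-3}\epsilon_H^3,\ \epsilon_H^{-3}\}\big).
\]
Substituting the tolerances and the bounds on $T$ gives the iteration counts. Multiplying by $\tilde\sO(\epsilon_H^{-1/2})$ gives the operation counts. In (ii) the eigenvalue procedure is called $\sO(\epsilon^{-3})$ times. By a union bound, it suffices to make its failure probability a small multiple of $\epsilon^3$, which changes only logarithmic factors.
\end{proof}

\section{Conclusion}\label{sec:con}

With Lipschitz $p$th derivatives and a penalty of order $\epsilon^{-\eta}$, $\eta\in[0,1)$, the outer iteration complexity of finding an $\epsilon$-$j$o point of \eqref{prob} by a sequential method is $\Theta(\epsilon^{-(2p-j\eta)/(2p-j)})$. Proximal AL attains this bound when its multiplier is a Taylor polynomial of the least-squares multiplier. An affine multiplier already lowers the constant-penalty bound from $\sO(\epsilon^{-2})$ to $\sO(\epsilon^{-4/3})$ and yields second-order points without a growing penalty.

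Three questions remain. Our parameters depend on problem constants, and we have not analyzed a scheme for finding them, as \cite[Section~5]{XW} does for $\rho$. Step 1 factors the Jacobian, which the classical update avoids, and it may be possible to learn the slope of $\ell_k$ by secant updates instead. Finally, the lower bound is proved only for deterministic outer loops.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:geo}}

Write $\nu=\|x-\bar x\|$. Since $x\in S$ and $\nu+\delta_1<\delta$, the ball $B(\bar x,\delta_1)$ lies in $\sN$. On it, $\nabla c$ is $M$-Lipschitz.

\paragraph{(i)}
Let $s>0$ be a singular value of $\nabla c(\bar x)$, with unit left singular vector $u$. As $y\to\bar x$ in $\sF$, we have $\nabla c(\bar x)^T(y-\bar x)=o(\|y-\bar x\|)$, and hence $u^T(y-\bar x)=o(\|y-\bar x\|)$. A feasible point nearest to $\bar x+tu$ is within $2t$ of $\bar x$, so $\dist(\bar x+tu,\sF)\ge t-o(t)$ as $t\downarrow0$. Since $\|c(\bar x+tu)\|=st+o(t)$, Assumption~\ref{A3} gives $s\ge\sigma$. Thus no nonzero singular value is discarded at $\bar x$, and $N(\bar x)\nabla c(\bar x)^T$ is the stated projector.

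By Weyl's inequality and $M\delta_1\le\sigma/4$, the singular values of $\nabla c$ lie in $[0,\sigma/4]\cup[3\sigma/4,M]$ throughout the ball. Let $\Gamma$ be the circle in the complex plane with diameter $[\sigma^2/4,\,M^2+\sigma^2]$. On the ball,
\[
N=\nabla c\cdot\frac1{2\pi\mathrm i}\oint_\Gamma z^{-1}\big(zI-\nabla c^T\nabla c\big)^{-1}dz ,
\]
and the resolvent has norm at most $16/(3\sigma^2)$ on $\Gamma$. Differentiating under the integral and using Assumption~\ref{A2} gives the bounds for $N$. Those for $\Pi$ and $\Lambda$ follow from the product rule.

\paragraph{(ii)}
Expanding $c(\bar x)=0$ about $x$ shows that $c(x)$ differs from $\nabla c(x)^T(x-\bar x)$ by at most $M\nu^2/2\le\sigma\nu/4$. Also $\|(I-\Pi(x))\nabla c(x)^T\|\le\sigma/4$. Hence $\|(I-\Pi(x))c(x)\|\le\sigma\nu/2\le\|c(x)\|/2$, which implies (ii).

\paragraph{(iii)}
Put $\bar\Pi=\Pi(\bar x)$. The derivative of $(I-\bar\Pi)c$ vanishes at $\bar x$. Let $y$ be close to $\bar x$ with $\bar\Pi c(y)=0$, and let $\bar y$ be a feasible point nearest to $y$. Then
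\[
\|c(y)\|=\big\|(I-\bar\Pi)\big(c(y)-c(\bar y)\big)\big\|\le\frac\sigma2\|y-\bar y\|\le\frac12\|c(y)\|,
\]
so $c(y)=0$. Near $\bar x$, the feasible set is therefore the zero set of $\bar\Pi c$.

The matrix $\nabla c(\bar x)^T$ maps $\range\nabla c(\bar x)$ bijectively onto $\range\bar\Pi$. By the implicit function theorem, there is a $C^2$ function $w(s)\in\range\nabla c(\bar x)$ with $w(0)=w'(0)=0$ such that $y(s)=\bar x+sd+w(s)$ is feasible. Differentiating $c(y(s))=0$ twice gives $\nabla c(\bar x)^Ty''(0)=-D^2c(\bar x)[d,d]$. Since $y''(0)=w''(0)\in\range\nabla c(\bar x)$, we obtain $\|y''(0)\|\le M/\sigma$.

\paragraph{(iv)}
For each curve in (iii), $\|x-y(s)\|^2$ is minimal at $s=0$. So $x-\bar x$ is orthogonal to $\ker\nabla c(\bar x)^T$, that is, $x-\bar x\in\range\nabla c(\bar x)$. By (i),
\[
N(x)c(x)=\big(N(\bar x)+\sO(\nu)\big)\big(\nabla c(\bar x)^T(x-\bar x)+\sO(\nu^2)\big)=x-\bar x+\sO(\nu^2).
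\]
This completes the proof. \qed

\end{document}
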